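# Worst-Case Makespans under Continuous Knapsack Uncertainty: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The makespan of a temporal network is the time needed to finish a set of tasks that are linked by precedence relations. Suppose that the duration of each task is proportional to an uncertain parameter in $[0,1]$, and that these parameters share one knapsack constraint with binary-encoded integer data. Wiesemann, Kuhn and Rustem showed that it is $\mathcal{NP}$-complete to decide whether the makespan can reach a given threshold. We give a short proof of their theorem whose only external ingredient is the $\mathcal{NP}$-hardness of Subset Sum. The reduction sets the maximal duration of every task to its knapsack weight plus one. A single inequality then excludes all fractional values along a critical path, without any appeal to extreme points.

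**Keywords:** Robust Optimisation · Temporal Networks · Computational Complexity

## 1 Introduction

Projects, digital circuits and production processes all consist of tasks that take time and have to wait for one another. Their common model is a *temporal network*: an acyclic directed graph $G=(V,E)$ on the tasks $V=\{1,\dots,n\}$, in which an arc $(i,j)$ means that $j$ cannot start before $i$ has finished. Task $1$ is the only source and task $n$ the only sink. For durations $d\in\mathbb{R}^n_+$, the *makespan* is

$$
M(d)=\min_{y\in\mathbb{R}^n_+}\ \{\,y_n+d_n \;:\; y_j\ge y_i+d_i\ \ \forall\,(i,j)\in E\,\}, \tag{1}
$$

where $y$ collects the start times of the tasks.

The makespan is easy to compute when the durations are known. Wiesemann, Kuhn and Rustem [9, Theorem 2.1] proved that its worst case is hard to compute when the durations range over a box that is cut by one knapsack constraint. This is the reason why their robust resource allocation problem is $\mathcal{NP}$-hard even if only one allocation is admissible.

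The obstacle in proving this theorem is that the uncertain parameters are continuous, so that a fractional choice may exhaust a budget which no discrete choice can match. In [9], the obstacle is passed on to a known hardness result for a continuous knapsack problem. In this paper, we remove it directly. We arrange that the length of each source-to-sink path is the sum of two terms. The first is bounded by the budget, and the second by the number of tasks on the path. Both bounds can be tight only if the path encodes a solution of a Subset Sum instance.

Section 2 states the problem, compares our argument with earlier ones and proves the theorem. Section 3 offers concluding remarks.

**Notation** We write $\mathrm{e}$ for the all-ones vector and $\mathbb{I}_A\in\{0,1\}^n$ for the indicator vector of $A\subseteq V$. For $w\in\mathbb{R}^n$, we put $w(A)=\sum_{i\in A}w_i$. Paths are identified with their sets of tasks, and $\mathcal{P}$ is the set of paths from $1$ to $n$. All input numbers are encoded in binary.

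## 2 Worst-Case Makespans

We begin with the decision problem and its description in terms of paths. Section 2.2 discusses the existing proofs, and Section 2.3 contains ours.

### 2.1 The Worst-Case Makespan Problem

The *worst-case makespan of a temporal network* (WCMTN) problem of [9] reads as follows.

INSTANCE. *A temporal network $G$ on $n$ tasks, weights $w\in\mathbb{N}_0^n$, maximal durations $u\in\mathbb{N}_0^n$, a budget $W\in\mathbb{N}_0$ and a threshold $U\in\mathbb{N}_0$.*

QUESTION. *Does $M(u_1\xi_1,\dots,u_n\xi_n)\ge U$ hold for some $\xi$ in $\Xi=\{\xi\in[0,1]^n : w^\top\xi\le W\}$?*

We denote the length of a path $P$ under the parameters $\xi$ by

$$
\ell(P;\xi)=\sum_{i\in P}u_i\xi_i .
$$

The next observation is the classical critical path principle [3]. Its proof is included to keep the paper self-contained.

**Observation 2.1** *We have $M(d)=\max_{P\in\mathcal{P}}d(P)$ for all $d\in\mathbb{R}^n_+$. In particular, a WCMTN instance is affirmative if and only if $\ell(P;\xi)\ge U$ for some $P\in\mathcal{P}$ and $\xi\in\Xi$.*

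**Proof** Adding the constraints of (1) along $P\in\mathcal{P}$ gives $y_n+d_n\ge y_1+d(P)\ge d(P)$ for every feasible $y$. Conversely, let $y_j$ be the largest total duration of a path from $1$ to $j$, not counting $d_j$. Such a path exists because $G$ is acyclic and has no other source. Appending an arc $(i,j)$ to a longest path that ends in $i$ shows that $y_j\ge y_i+d_i$. Thus $y$ is feasible, and $y_n+d_n=\max_{P\in\mathcal{P}}d(P)$. ∎

### 2.2 Literature Review

The original proof [9] establishes membership in $\mathcal{NP}$ by maximising a convex function over $\Xi$ and bounding the bit lengths of the extreme points of a polyhedron. For hardness, it turns the classes of a Continuous Multiple Choice Knapsack instance into the layers of a network. It then invokes the $\mathcal{NP}$-hardness of that problem, which is due to Ibaraki [5]; see also [4]. The passage from discrete to continuous variables therefore takes place inside the cited result. We have not been able to consult Ibaraki's own reduction, and we claim no priority over it for our choice of numbers.

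A related line of work concerns an adversary who delays a project. Brown et al. [1] prove hardness for all-or-nothing delays under a knapsack budget. The closest result to ours is that of Wu, Demeulemeester and Matuschke [10, Theorem 3.1], who prove $\mathcal{NP}$-hardness for continuous delays directly from Partition. For each number $c_q$, they place a task of fixed duration $c_q$ in parallel with a task that can be delayed by $2c_q$ at cost $c_q$. A task of weight zero can play the role of a fixed duration, so their construction carries over to WCMTN. To recover a partition, they pass to an optimal extreme point, use the fact that it has at most one fractional component, and distinguish whether this component exceeds $1/2$.

Like [9] and [10], we use a layered network, and like [10] we offer two alternatives per layer. The simplification lies in the analysis, which applies to every $\xi\in\Xi$ and needs no optimal solution, no extreme point and no case distinction to recover the subset.

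Three ingredients come from the knapsack literature. Pairing each item with an item of weight zero is the usual way to express a knapsack problem in multiple-choice form [7]. Profits that exceed the weights by a constant define the well-known *strongly correlated* instances [8]. Finally, our membership proof uses Dantzig's greedy rule [2], whose correctness we verify below.

### 2.3 Complexity Analysis

The only result that we use without proof is the $\mathcal{NP}$-hardness of Subset Sum [4, 6]:

INSTANCE. *Positive integers $a_1,\dots,a_m$ and $b$.*

QUESTION. *Is there a set $S\subseteq\{1,\dots,m\}$ with $\sum_{q\in S}a_q=b$?*

**Theorem 2.1** *WCMTN is $\mathcal{NP}$-complete. It remains $\mathcal{NP}$-hard if $u=w+\mathrm{e}$ and $G$ is a sequence of layers of at most two tasks each, with all arcs from each layer to the next.*

**Proof** We treat membership in $\mathcal{NP}$ first and hardness second.

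*Membership.* The certificate is a path $P\in\mathcal{P}$. By Observation 2.1, it suffices to maximise $\ell(P;\cdot)$ over $\Xi$ in polynomial time and to compare the result with $U$.

If $w(P)\le W$, then $\mathbb{I}_P$ is a maximiser. Otherwise, list the tasks of $P$ by nonincreasing ratio $u_i/w_i$, starting with those of weight zero. Let $k$ be the first task at which the accumulated weight exceeds $W$, and let $A$ be the set of tasks listed before $k$. Then $w_k>0$, and

$$
\xi^*=\mathbb{I}_A+\frac{W-w(A)}{w_k}\,\mathbb{I}_{\{k\}}
$$

lies in $\Xi$, has weight $W$ and is computable in polynomial time. For $\lambda=u_k/w_k$, the number $u_i-\lambda w_i$ is non-negative on $A$, zero at $k$ and non-positive on the rest of $P$. Hence $(u_i-\lambda w_i)(\xi_i^*-\xi_i)\ge0$ for all $i\in P$ and $\xi\in\Xi$. Summing over $P$ yields

$$
\ell(P;\xi^*)-\ell(P;\xi)\ \ge\ \lambda\Big(W-\sum_{i\in P}w_i\xi_i\Big)\ \ge\ 0,
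$$

so $\xi^*$ is a maximiser.

*Hardness.* Given a Subset Sum instance, form the layers

$$
\{1\},\quad\{2,3\},\quad\{4,5\},\quad\dots,\quad\{2m,2m+1\},\quad\{2m+2\},
$$

and draw an arc from every task to every task of the next layer. Let $w_{2q}=a_q$ for $q=1,\dots,m$, give all other tasks weight zero, and set

$$
u=w+\mathrm{e},\qquad W=b,\qquad U=b+m+2 .
$$

This takes polynomial time. The paths in $\mathcal{P}$ are precisely the choices of one task per layer. Each of them therefore has $m+2$ tasks, and their weights $w(P)$ are exactly the subset sums of $a_1,\dots,a_m$. For all $P\in\mathcal{P}$ and $\xi\in\Xi$, we have

$$
\ell(P;\xi)\ =\ \underbrace{\sum_{i\in P}w_i\xi_i}_{\le\, b}\ +\ \underbrace{\sum_{i\in P}\xi_i}_{\le\, m+2}\ \le\ U. \tag{2}
$$

If $\ell(P;\xi)\ge U$, then both bounds in (2) are tight. The second forces $\xi_i=1$ for all $i\in P$, and the first then reads $w(P)=b$. Conversely, if $w(P)=b$, then $\mathbb{I}_P\in\Xi$ and $\ell(P;\mathbb{I}_P)=U$. By Observation 2.1, the WCMTN instance is affirmative if and only if $b$ is a subset sum. ∎

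The following example shows how the second term of (2) detects a fractional use of the budget.

**Example 2.1** Let $(a_1,a_2)=(3,5)$ and $b=4$, so that $U=8$. The four paths have weights $0$, $3$, $5$ and $8$, and their worst-case lengths are $4$, $7$, $39/5$ and $36/5$. The path of weight $5$ exhausts the budget with $\xi_4=4/5$. It then misses the threshold by exactly $1-\xi_4=1/5$. ∎

**Remark.** The term $\mathrm{e}$ cannot be dropped from the construction. For $u=w$, the worst-case makespan of any temporal network is $\min\{W,\max_{P\in\mathcal{P}}w(P)\}$, which is computable in polynomial time. Indeed, this value bounds every $\ell(P;\xi)$, and it is attained by a multiple of $\mathbb{I}_P$ for a heaviest path $P$. On the other hand, the argument works whenever $u_i-w_i$ is a positive number that depends only on the layer of $i$, provided that $U$ is $b$ plus the sum of these numbers over the layers. Using the number $c_q$ in the $q$th layer shows that the extreme-point step can be removed from the reduction in [10] as well.

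## 3 Conclusion

We proved that WCMTN is $\mathcal{NP}$-complete by combining the greedy rule for continuous knapsacks with a direct reduction from Subset Sum. The correctness of the reduction is the equality case of (2), and it holds for layered networks with at most two tasks per layer and $u=w+\mathrm{e}$. Like the original theorem, the result concerns binary-encoded data and does not assert strong $\mathcal{NP}$-hardness. As in [9], it follows that minimising the worst-case makespan over a set of resource allocations is $\mathcal{NP}$-hard, since that set may be a singleton.
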